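# Role dynamics destabilize the mixed ESS of the Owner-Intruder game

Claude

*Autonomous unpublished manuscript*

**keywords**: replicator dynamics, state based models, Owner-Intruder game, mixed strategy, polymorphism, animal personalities

**Abstract:** In the classical Hawk-Dove game, selection does not distinguish a population playing the mixed ESS from a mixture of strategies with the same mean. We ask whether this remains true in the Owner-Intruder model of Argasinski and Rudnicki, where contests decide who owns a nest site. We consider finitely many strategies, each escalating with the same probability in both roles. The mixed ESS, when it exists, still gives every rare mutant a growth rate of exactly zero. Nevertheless, whenever the population is viable, every rest point containing a strategy other than the most and the least aggressive one is unstable. If the strategies are close to the mixed ESS, or the population is close to its viability threshold, we determine which strategies survive from every initial state. The ESS then eliminates any single rival, but dies out in the presence of two rivals lying on opposite sides of it. If pure Hawk and pure Dove are available there is, apart from one borderline case, exactly one stable rest point. It has a larger fraction of escalated contests and a smaller population than the mixed ESS, and it may consist of Hawks alone.

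## 1 Introduction

The equilibrium of the Hawk-Dove game has two standard interpretations (Maynard Smith 1982). Either every individual escalates with the same probability, or the population contains a fixed proportion of pure Hawks. The replicator dynamics of a matrix game cannot choose between them, because all populations with the right mean strategy are rest points (Thomas 1984; Hofbauer and Sigmund 1998). The choice matters biologically, since only the second population has consistent differences between individuals.

Several ways of breaking this tie are known. Finite populations were simulated by Bergstrom and Godfrey-Smith (1998) and analyzed by Nunn et al. (2026). There demographic noise favors the mixed strategist over pure Hawks and Doves, without making its fixation certain. Dieckmann and Metz (2006) removed the degeneracy by ecological modifications which make the invasion fitness nonlinear. Selten (1980) showed that there is no mixed ESS when the opponents always have different roles and can condition their actions on them.

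In state based models the roles themselves result from earlier contests (Mesterton-Gibbons 1992; Kokko et al. 2006). Argasinski and Rudnicki (2019) derived replicator equations with explicit fluxes between Owners and Intruders. They observed numerically a Hawk-Dove equilibrium with unexpectedly many Hawks, concentrated among the Owners. Their model has only pure strategies. That strong or aggressive individuals accumulate among owners is an older idea (Leimar and Enquist 1984; Kemp and Wiklund 2004), and feedback between state and behavior is a recognized source of personalities (Wolf and Weissing 2010).

The goal of this paper is to find out whether the role dynamics alone choose between the mixed strategy and the polymorphism. We add no noise, no mutation and no ability to recognize the role. Invasion analysis of the mixed ESS then gives the same tie as in the matrix game. We show that the full dynamics break the tie in favor of the extreme strategies. As far as we know, this has not been shown for any model of ownership.

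## 2 Methods

We use the model of Argasinski and Rudnicki (2019, section 5). There are $K$ nest sites. Owners reproduce at rate $\Phi>0$, and newborns are Intruders. The background mortalities are $\Psi_O,\Psi_I>0$. An Intruder inspects random sites at rate 1, settles if the site is free, and otherwise plays against the Owner. Hawk beats Dove, and two Doves exchange roles with probability $1/2$. In a fight between Hawks, each dies with probability $c=1-s\in(0,1]$ and changes role with probability $s/2$.

A **strategy** is a probability $p\in[0,1]$ of playing Hawk, the same in both roles. Let the strategies be $p_1<\dots<p_N$. We call $p_1,p_N$ **extreme** and the others **intermediate**. Let $x_i,y_i$ be the numbers of Owners and Intruders with strategy $p_i$, divided by $K$. Put

$$X=\sum x_i,\qquad Y=\sum y_i,\qquad a=\sum p_ix_i,\qquad b=\sum p_iy_i,\qquad E=(X,Y,a,b).$$

Averaging the survival and switching payoffs over the two actions gives

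$$\begin{pmatrix}\dot x_i\\ \dot y_i\end{pmatrix}=M(p_i,E)\begin{pmatrix}x_i\\ y_i\end{pmatrix},\qquad M(p,E)=\begin{pmatrix}-L&G\\ F&-D\end{pmatrix},\tag{1}$$

where

$$\begin{aligned}L&=\Psi_O+\tfrac12(Y+b-pY+cpb),& G&=1-\tfrac12(X+a-pX+cpa),\\ F&=\Phi+\tfrac12(Y+b-pY-cpb),& D&=\Psi_I+1-\tfrac12(X+a-pX-cpa).\end{aligned}\tag{2}$$

For $p=1$ and $p=0$ these are the original Hawk and Dove equations, written in numbers instead of frequencies. Summation gives

$$\dot X=(1-X)Y-\Psi_OX-cab,\qquad \dot Y=\Phi X-(1-X)Y-\Psi_IY-cab.\tag{3}$$

The phase space $\{x_i,y_i\ge0,\ X\le1\}$ is forward invariant, and on it $L\ge\Psi_O$, $F\ge\Phi$, $G\ge1-X$ and $D\ge\Psi_I$. A strategy which is initially present has $x_i,y_i>0$ for all $t>0$. The model was derived for $Y<1$, but our proofs do not need this restriction.

Finally, put

$$\delta=\frac{\Phi-\Psi_O}{\Phi+\Psi_O},\qquad \kappa=\frac{\Psi_I}{2+\Psi_I},\qquad \varepsilon=\delta-\kappa.\tag{4}$$

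We assume throughout that the population is **viable**, that is $\Phi>\Psi_O(1+\Psi_I)$, or equivalently $\varepsilon>0$.

## 3 Results

| Symbol | Meaning |
|---|---|
| $X$, $Y$ | Owners and Intruders per nest site |
| $h=a/X$, $k=b/Y$ | probability that an Owner or an Intruder plays Hawk |
| $\theta=chk$ | average risk of death per contest |
| $\varepsilon$ | distance from the viability threshold |
| $\psi$ | logarithm of the Owner/Intruder ratio of a strategy |
| $\Lambda(p,E)$ | growth rate of $p$ in a constant environment $E$ |
| $E(m)$ | equilibrium environment when everybody plays $m$ |

**Table 1 List of important symbols**

**Plan of the paper:**

- population size and sorting of strategies between roles (sections 3.1-3.2);
- the mixed ESS (section 3.3);
- instability of intermediate strategies for all parameters (section 3.4);
- global selection dynamics under weak sorting (section 3.5);
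- the stable rest point when the pure strategies are available (sections 4-5).

### 3.1 Dynamics of the population size

Put $A=(2+\Psi_I)\varepsilon/2$, $B=(\Phi+\Psi_O)\varepsilon/2$ and

$$\hat X(\theta)=\frac{A}{\delta+\theta},\qquad \hat Y(\theta)=\frac{B}{\kappa+\theta}.\tag{5}$$

Introduce coordinates $\xi,\eta$ by $X=\hat X(\xi)$ and $Y=\hat Y(\eta)$. The numbers $1/A$, $(1+\Psi_I)/A$, $\Psi_O/B$ and $\Phi/B$ equal $1-\kappa$, $1+\kappa$, $1-\delta$ and $1+\delta$, each divided by $\varepsilon$. Dividing (3) by $XY$, we therefore obtain

$$\dot\xi=\frac{AY}{X}\Big[\theta-\xi+\frac{1-\delta}{\varepsilon}(\eta-\xi)\Big],\qquad \dot\eta=\frac{BX}{Y}\Big[\theta-\eta+\frac{1+\kappa}{\varepsilon}(\xi-\eta)\Big].\tag{6}$$

**Lemma 1.** *On every nonzero trajectory, all limit points of $\xi$ and $\eta$ lie in $[\liminf\theta,\limsup\theta]\subset[0,c]$. Every nonzero rest point has $X=\hat X(\theta)$ and $Y=\hat Y(\theta)$. A population with the single strategy $m$ converges to $(\hat X(cm^2),\hat Y(cm^2))$, which is linearly stable.*

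*Proof.* By (6), $\max(\xi,\eta,c)$ does not increase, so $X$ and $Y$ stay away from zero. They are bounded, since $X\le 1$ and $\dot X+\dot Y\le\Phi-\Psi_IY$. Hence the factors before the brackets in (6) are bounded below. The larger of $\xi,\eta$ thus decreases at a rate at least proportional to its excess over $\theta$, and the smaller behaves symmetrically. This gives the bounds on limit points, and with them the rest points and the convergence. For constant $\theta$, the Jacobian of (6) at $\xi=\eta=\theta$ has negative trace and positive determinant. ∎

Note that $\hat X(0)=1-\frac{\kappa(1-\delta)}{\delta(1-\kappa)}<1$, so $G$ is eventually bounded away from zero.

### 3.2 Sorting of strategies between the roles

For a strategy $p$, the variable $\psi=\ln(x/y)$ obeys

$$\dot\psi=f(p,E,\psi):=Ge^{-\psi}-Fe^{\psi}+D-L,\tag{7}$$

and

$$f_\psi\le-2\sqrt{FG},\qquad 2f_p=(X-ca)e^{-\psi}+(Y+cb)e^{\psi}+(X+ca)+(Y-cb)\ge X.\tag{8}$$

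So for $0<X<1$ the function $f(p,E,\cdot)$ has a unique zero $\bar\psi(p,E)$, which increases strictly with $p$. More aggressive strategies are more often Owners. The effect on the two pools of opponents is given by

$$XY(h-k)=\sum_{i<j}(p_j-p_i)\,y_iy_j\,(e^{\psi_j}-e^{\psi_i}).\tag{9}$$

Let $\Lambda(p,E)$ be the dominant eigenvalue of $M(p,E)$. Its eigenvector is $(e^{\bar\psi},1)$. Since the trace is negative, $\Lambda$ has the sign of $\chi=FG-LD$. From $2\chi=(F-L)(D+G)-(F+L)(D-G)$ we get

$$2\chi(p,E)=(\Phi-\Psi_O-cbp)(2+\Psi_I-X-a+pX)-(\Phi+\Psi_O+Y+b-pY)(\Psi_I+cap).\tag{10}$$

The coefficient of $p^2$ in (10) is $cXY(h-k)$.

**Lemma 2.** *A rest point with more than one strategy has $h>k$ and contains exactly two strategies $p<p'$. There $\Lambda$ is negative on $(p,p')$ and positive outside $[p,p']$.*

*Proof.* At a rest point $\psi_i=\bar\psi(p_i,E)$, so $h>k$ by (9). Hence $\chi$ is a strictly convex quadratic. It vanishes at every strategy present. ∎

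### 3.3 Monomorphic populations and the mixed ESS

In the environment $E(m)$ we have $h=k=m$, so (10) is linear in $p$ and vanishes at $p=m$. Its slope is $(\Phi+\Psi_O)X(\delta-cm)+(2+\Psi_I)Y(\kappa-cm)$. By (5),

$$\chi(p,E(m))=-\frac{XY}{\varepsilon}\,\Pi(m)\,(p-m),\tag{11}$$

where

$$\begin{aligned}\Pi(m)&=(cm-\kappa)(\delta+cm^2)-(\delta-cm)(\kappa+cm^2)\\&=2c^2m^3+c(\delta+\kappa)m(1-m)-2\delta\kappa.\end{aligned}\tag{12}$$

We call a root $m^*\in(0,1)$ of $\Pi$ an **equalizer**. In the environment $E^*=E(m^*)$ every strategy has growth rate zero. If the smallest equalizer is a simple root, we call it the **mixed ESS**. Theorem 2(a) will justify this name.

We have $\Pi(0)<0$ and $\Pi(1)=2(c^2-\delta\kappa)$. The three roots of $\Pi$ cannot all lie in $(0,1)$, because their sum equals the sum of their pairwise products. Hence the mixed ESS exists whenever $c^2>\delta\kappa$. It can also exist when $c^2<\delta\kappa$ (section 5).

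At an equalizer all strategies share the same reproductive values of the two roles, $V=1+cm^*$ and $W=1-cm^*$. To see this, note that the two products in the first line of (12) have sum $\varepsilon cm(1+m)$. At a root each is half of this sum, which by (5) means

$$(\Phi+\Psi_O)(\delta-cm^*)=cm^*(Y^*+b^*),\qquad(2+\Psi_I)(cm^*-\kappa)=cm^*(X^*+a^*).$$

Using these relations in (2) gives, for every $p$ and $E$,

$$(V,W)\,M(p,E)=(\alpha_O+p\beta_O,\ \alpha_I+p\beta_I),\tag{13}$$

where

$$\begin{aligned}\alpha_O&=-cm^*(Y+b-Y^*-b^*),&\beta_O&=cY(m^*-k),\\ \alpha_I&=-cm^*(X+a-X^*-a^*),&\beta_I&=cX(m^*-h).\end{aligned}\tag{14}$$

All four coefficients are linear functions of $E-E^*$.

### 3.4 Rest points with intermediate strategies

**Theorem 1.** *For all viable parameters, every rest point containing an intermediate strategy is unstable. More precisely, it has a neighborhood in which no trajectory carrying both $p_1$ and $p_N$ can stay for all large $t$.*

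*Proof.* Suppose that the rest point is polymorphic, or that its only strategy is not an equalizer. By Lemma 2 or by (11), some extreme strategy has $\Lambda>0$ there. Let $\varphi$ be the positive left eigenvector of its matrix. Near the rest point $\varphi M\ge\frac12\Lambda\varphi$, so this strategy grows exponentially and the trajectory leaves.

In the remaining case the only strategy is an equalizer, and linearization gives no information. This case is proved in Appendix 2. ∎

### 3.5 Selection dynamics under weak sorting

Let $I$ be the smallest interval containing $p_1,\dots,p_N$ and the mixed ESS $m^*$, and let $w$ be its length. The values $\psi_i$ eventually differ by $O(\varepsilon w)$ (Appendix 1), so we speak of **weak sorting** when $\varepsilon w$ is small. We write $u\asymp u'$ if $u/u'$ lies between two positive constants.

**Theorem 2.** *Let $\mathcal P\subset(0,1]\times(0,\infty)^3$ be a compact set of parameters $(c,\Phi,\Psi_O,\Psi_I)$ on which $\delta\ge\kappa$ and the smallest positive root $m^*$ of $\Pi$ is simple and less than 1. There is $\sigma>0$ such that the following holds for parameters in $\mathcal P$ with $0<\varepsilon w\le\sigma$, and for every trajectory carrying $p_1,\dots,p_N$.*

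*(a) If $m^*\le p_1$, the trajectory converges to the monomorphic rest point of $p_1$. If $m^*\ge p_N$, it converges to that of $p_N$.*

*(b) If $p_1<m^*<p_N$, every intermediate strategy $p_j$ dies out, even if $p_j=m^*$. For large $t$,*

$$-\frac{\ln(x_j+y_j)}{t}\asymp\varepsilon^3(m^*-p_1)(p_N-m^*)(p_j-p_1)(p_N-p_j).\tag{15}$$

*Both extreme strategies persist. For large $t$ the frequencies of $p_1$ and $p_N$ are $(p_N-m^*)/w$ and $(m^*-p_1)/w$, up to factors $1+O(\varepsilon w)$.*

*The number $\sigma$ and all implied constants depend only on $\mathcal P$.*

The proof is in Appendix 3. The theorem covers two situations.

- For any fixed parameters with a mixed ESS, it applies to all strategy sets sufficiently close to the ESS.
- For fixed $c,\Psi_O,\Psi_I$ with $c>\kappa$, and $\Phi$ slightly above $\Psi_O(1+\Psi_I)$, it applies to all finite strategy sets in $[0,1]$. Indeed, at the threshold $\Pi(m)=2(cm-\kappa)(cm^2+\kappa)$.

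In the second situation the mixed ESS eliminates pure Hawk from every initial state containing just these two strategies, and likewise pure Dove. Yet it goes extinct if both pure strategies are present, however rare they are.

## 4 Special case: pure Hawk and pure Dove are available

Let $p_1=0$ and $p_N=1$. By (2), the matrix $M(1,E)$ depends only on $a$ and $b$, since for a Hawk a site held by a Dove is as good as a free one. Thus, in a population of Hawks and Doves, the Hawks obey the same closed equations as if they were alone.

At a rest point with both we therefore have $(a,b)=(\hat X(c),\hat Y(c))$. By Lemma 1 the identity $\theta XY=cab$ becomes

$$\frac{\theta}{(\delta+\theta)(\kappa+\theta)}=\frac{c}{(\delta+c)(\kappa+c)},$$

with solutions $\theta=c$ and $\theta=\delta\kappa/c$. Doves are present when $\theta<c$. So the Hawk-Dove rest point exists exactly when $c^2>\delta\kappa$, and it is given by

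$$X=\hat X\Big(\frac{\delta\kappa}{c}\Big),\qquad Y=\hat Y\Big(\frac{\delta\kappa}{c}\Big),\qquad h=\frac{\delta(c+\kappa)}{c(c+\delta)},\qquad k=\frac{\kappa(c+\delta)}{c(c+\kappa)}.\tag{16}$$

**Theorem 3.** *Let $p_1=0$, $p_N=1$ and $c^2\ne\delta\kappa$.*

*(a) System (1) has exactly one stable rest point, and it is asymptotically stable. It is (16) if $c^2>\delta\kappa$, and the pure Hawk population if $c^2<\delta\kappa$.*

*(b) If the mixed ESS $m^*$ exists, the fraction $hk$ of escalated contests at this rest point exceeds $(m^*)^2$. There are fewer Owners and fewer Intruders than at the ESS.*

*(c) If the parameters lie in a set $\mathcal P$ as in Theorem 2 and $\varepsilon\le\sigma$, every trajectory carrying Hawks and Doves converges to (16).*

*Proof.* (a) The origin is unstable by Lemma 1, and rest points with intermediate strategies are unstable by Theorem 1. By (11), Hawk invades pure Dove, and Dove invades pure Hawk if $c^2>\delta\kappa$. If $c^2<\delta\kappa$, then $\Lambda(p,E(1))<0$ for all $p<1$. Together with Lemma 1, this makes pure Hawk linearly stable.

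At (16), order the variables as intermediate strategies, Hawks, and totals $(X,Y)$. The Jacobian is then block triangular. The blocks of the intermediate strategies are stable by Lemma 2, and the Hawk block by Lemma 1. The last block is the Jacobian of (3) with $ab$ fixed. Its trace is negative, and by (5) its determinant is

$$\Psi_IY+(\Phi-\Psi_O)(X-1)+\Psi_O\Psi_I=\frac{2XY}{\varepsilon}(\delta\kappa-\theta^2).$$

This is positive, because $\theta=\delta\kappa/c<\sqrt{\delta\kappa}$.

(b) For pure Hawk, $hk=1$. At (16), $hk=m_0^2$ with $m_0=\sqrt{\delta\kappa}/c<1$, and

$$\Pi(m_0)=(1-m_0)\sqrt{\delta\kappa}\,\big(\sqrt\delta-\sqrt\kappa\big)^2>0.$$

Hence $m^*<m_0$. The claim about numbers follows because $\hat X$ and $\hat Y$ are decreasing.

(c) By Theorem 2(b), the $\omega$-limit set $\Omega$ is a compact invariant set of states with both Hawks and Doves and no other strategies. On $\Omega$ the Hawks obey their closed equations. By Lemma 1, the only nonempty compact invariant set of these equations which avoids the origin is their rest point. So $(a,b)$ is constant on $\Omega$.

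Then (3) is a planar system with negative divergence, and it has no periodic orbits. By the Poincaré-Bendixson theorem, the $\alpha$-limit set of each orbit in $\Omega$ contains a rest point, which can only be (16). Since this point is stable, the orbit coincides with it. ∎

## 5 Numerical examples

The following values are evaluated from (5), (12) and (16).

Figure 4 of Argasinski and Rudnicki (2019) uses $s=0.001$, $\Phi=0.05$, $\Psi_O=0.01$ and $\Psi_I=0.2$. Then $\delta=2/3$, $\kappa=1/11$, and the mixed ESS is $m^*\approx0.177$. The Hawk-Dove rest point has $h\approx0.437$ and $k\approx0.139$. The high frequency of Hawks seen in that simulation is therefore specific to the polymorphism. About 6.1% of its contests escalate, compared with 3.1% at the mixed ESS.

The difference can be much greater. For $s=0.97$, $\Phi=0.006$, $\Psi_O=0.002$ and $\Psi_I=0.005$, there is a mixed ESS $m^*\approx0.207$, at which about 4% of contests escalate. However, $c^2=0.0009<\delta\kappa\approx0.00125$. Once both pure strategies are available, the only stable rest point is pure Hawk, where every contest escalates. The number of Intruders per site is 0.53 at the ESS and 0.06 among Hawks. The existence of two ESSs in repeated Hawk-Dove games is known (Houston and McNamara 1991). Here the more peaceful one is unstable.

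## 6 Discussion

The mechanism can be read from (9) and (10). Any heritable variation in aggressiveness makes the Owners more aggressive than the Intruders. Since opponents come from opposite pools, an Owner meets milder opponents than an Intruder does, so escalation is safer for Owners. Aggressive individuals spend more of their lives as Owners, and peaceful ones as Intruders. Each extreme is thus overrepresented in the role which suits it.

This differs from ordinary evolutionary branching (Geritz et al. 1998), where the singular strategy is a fitness minimum and single mutants invade. Here the fitness landscape at the ESS is flat and nearby single mutants lose. The curvature of the landscape is proportional to the variance already present. For this reason the rate (15) is of fourth order in the differences between strategies, and criteria based on one mutant at a time do not detect it. The role dynamics lead to a conclusion similar to Selten's, although no individual uses information about its role.

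The results have limits. We assume clonal inheritance and symmetric fights, and we exclude conditional strategies such as Bourgeois. Under weak sorting the selection is slow, so in a finite population it would compete with the noise studied by Nunn et al. (2026). Theorems 1 and 3(a,b) need no smallness assumption, but the global results do. We have not excluded cycles in dense populations with widely different strategies. In particular, for the examples of section 5 we identify the only stable rest point, but do not prove that it attracts every trajectory carrying Hawks and Doves.

## Appendix 1 Estimates along a trajectory

Let the parameters and the equalizer $m^*\in(0,1)$ range over a compact set, of which we use only the points with $\varepsilon>0$. For Theorem 1 this set is a single point. Fix a trajectory with at least two strategies, and discard the absent ones.

**All estimates are asserted for sufficiently large $t$.** The starting time may depend on the trajectory. The constants depend only on the compact set and on the constants in the hypotheses.

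Choose a smooth function $\psi(p,1)$ on $[0,1]$ with values $\psi_i(1)$ at the points $p_i$. Let $\psi(p,t)$ solve (7) with $E=E(t)$ for $t\ge1$. Then $\psi(p_i,t)=\psi_i(t)$.

Lemma 1 gives $X,Y\asymp\varepsilon$ and $L,F,G,D\asymp1$. So (7) gives $\psi=O(1)$, and then $-f_\psi\asymp1$ and $f_p\asymp\varepsilon$ by (8). Since $\dot\psi_p=f_\psi\psi_p+f_p$, we obtain

$$\psi_p\asymp\varepsilon\quad\text{uniformly in }p.\tag{17}$$

We weight individuals by reproductive value, as is usual for structured populations (Taylor 1990; Lion 2018). Put $u_i=Vx_i+Wy_i$. By (13), $\dot u_i=\lambda(p_i,t)u_i$, where

$$\lambda=(\alpha_O+p\beta_O)\tilde x+(\alpha_I+p\beta_I)\tilde y,\qquad(\tilde x,\tilde y)=\frac{(e^\psi,1)}{Ve^\psi+W}.\tag{18}$$

This is a smooth function of $(p,E,\psi)$, and for $\psi=\bar\psi(p,E)$ it equals $\Lambda(p,E)$.

Let $m$ and $v>0$ be the mean and variance of $p$ under the weights $\pi_i=u_i/\sum u_j$. Then $\dot m=\operatorname{Cov}(p,\lambda)$ and $\dot v=\operatorname{Cov}((p-m)^2,\lambda)$. Write each covariance as $\operatorname{Cov}(\phi,\lambda)=\sum_{i<j}\pi_i\pi_j(\phi_j-\phi_i)(\lambda_j-\lambda_i)$ and apply the mean value theorem. This gives

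$$\dot m=v\,\lambda_p(\bar p,t)\ \text{ for some }\bar p\in[p_1,p_N],\qquad|\dot v|\le2(p_N-p_1)\,v\max_{[p_1,p_N]}|\lambda_p|.\tag{19}$$

Moreover, $h-m=\operatorname{Cov}(p,\tilde x)/\sum\pi_i\tilde x_i$, and similarly for $k$ with $\tilde y$. Using (17), and also (9) with $y_i/Y\asymp\pi_i$, we get

$$h-m=O(\varepsilon v),\qquad k-m=O(\varepsilon v),\qquad h-k\asymp\varepsilon v.\tag{20}$$

**Lemma 3.** *There is a constant $c_0>0$ with the following property. Let $r(t)\in[0,1]$ and $\rho(t)>0$ be $C^1$ functions such that*

$$|\dot\rho|\le c_0\varepsilon\rho,\qquad\dot r=O(\varepsilon\rho),\qquad h-r=O(\rho),\qquad k-r=O(\rho).$$

*Then $E-E(r)=O(\varepsilon\rho)$, and $\psi(\cdot,t)-\bar\psi(\cdot,E(r))=O(\varepsilon\rho)$ in $C^2[0,1]$.*

*Proof.* We use an elementary fact. Suppose that $d\ge0$ is locally Lipschitz, $\omega>0$ is constant, $\dot d\le-\omega d+C\omega\rho$ almost everywhere, and $\dot\rho\ge-\omega\rho/2$. Differentiating $d/\rho$ shows that $\limsup d/\rho\le2C$.

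Take $d=\max(|\xi-cr^2|,|\eta-cr^2|)$. In (6), the coupling term of the coordinate attaining this maximum cannot increase $d$. The factors before the brackets are $\asymp\varepsilon$, and $\theta-cr^2=O(\rho)$. Hence $\dot d\le-c_1\varepsilon d+O(\varepsilon\rho)$ with a constant $c_1>0$. For $c_0\le c_1/2$ we get $d=O(\rho)$, and (5) gives the first claim.

Put $\Delta=\psi-\bar\psi(p,E(r))$. The function $\bar\psi$ is smooth with bounded derivatives. From (7) and its first two $p$-derivatives we obtain

$$\begin{aligned}\dot\Delta&=f_\psi\Delta+O(\varepsilon\rho),\\ \dot\Delta_p&=f_\psi\Delta_p+O(|\Delta|+\varepsilon\rho),\\ \dot\Delta_{pp}&=f_\psi\Delta_{pp}+O(|\Delta|+|\Delta_p|+\varepsilon\rho),\end{aligned}$$

where $f_\psi$ in the first line is taken at an intermediate point. Since $-f_\psi\asymp1$, the elementary fact applies to $|\Delta|$, $|\Delta_p|$ and $|\Delta_{pp}|$ in turn, provided that $c_0$ is small. ∎

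## Appendix 2 Selection near an equalizer

In the classical Hawk-Dove game with three mixed strategies, a linear combination of the logarithms of the frequencies is a constant of motion (see Nunn et al. 2026). We show that a suitably weighted version of it increases in system (1).

**Lemma 4.** *For every $C_0$ there is $\sigma_0>0$ with the following property. If for large $t$*

$$|m-m^*|\le C_0\varepsilon v,\qquad|\dot v|\le c_0\varepsilon v,\qquad\varepsilon v\le\sigma_0,$$

*then $u_j\to0$ for every intermediate strategy $p_j$.*

*Proof.* By (20), Lemma 3 applies with $r=m^*$ and $\rho=\varepsilon v$. Hence $E-E^*$ and all coefficients in (14) are $O(\varepsilon^2v)$.

Let $G^*(p),L^*(p)$ be the rates (2) at $E^*$. They are linear in $p$, with slopes $WX^*/2$ and $-WY^*/2$. The vector $(G^*,L^*)$ spans the kernel of $M(p,E^*)$. Put

$$T(p)=VG^*(p)+WL^*(p)\asymp1.$$

Lemma 3 gives $T\cdot(\tilde x,\tilde y)=(G^*,L^*)+O(\varepsilon^2v)$ in $C^2$. Thus by (18), again in $C^2$,

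$$T\lambda=(\alpha_O+p\beta_O)G^*+(\alpha_I+p\beta_I)L^*+O(\varepsilon^4v^2).$$

Differentiating twice gives

$$(T\lambda)_{pp}=W(\beta_OX^*-\beta_IY^*)+O(\varepsilon^4v^2)=cWX^*Y^*(h-k)+O(\varepsilon^4v^2).$$

In the second step we replaced $X,Y$ by $X^*,Y^*$ in $\beta_I,\beta_O$, using $h-m^*,\ k-m^*=O(\varepsilon v)$. By (20) the main term is $\asymp\varepsilon^3v$, and for small $\sigma_0$ it dominates the error.

Write $p_j=\tau p_1+(1-\tau)p_N$ and define

$$S=\tau T(p_1)\ln u_1+(1-\tau)T(p_N)\ln u_N-T(p_j)\ln u_j.$$

Then $\dot S$ is the gap at $p_j$ between the chord and the graph of $T\lambda$, so

$$\dot S\asymp\varepsilon^3v\,(p_j-p_1)(p_N-p_j).\tag{21}$$

Since $\lambda_p=O(\varepsilon^2v)$, (19) gives $\dot v\ge-Cv^2$. Thus $1/v$ grows at most linearly, and $\int v\,dt=\infty$. Hence $S\to\infty$. As $u_1$ and $u_N$ are bounded above, $u_j\to0$. ∎

**End of the proof of Theorem 1.** Let $p_j=m^*$ be intermediate. Suppose that a trajectory carrying $p_1$ and $p_N$ stays in a small neighborhood of the monomorphic rest point of $p_j$. We have

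$$|m-m^*|\le1-\pi_j,\qquad v\ge\pi_j(1-\pi_j)\min_{i\ne j}(p_i-p_j)^2.$$

So the first hypothesis of Lemma 4 holds, with $C_0$ depending only on $\varepsilon$ and the strategy set. By shrinking the neighborhood we make $v$ and $E-E^*$ as small as we wish. By (17) and (18) the same is true of $\lambda_p$. Then (19) shows that the other two hypotheses hold as well. Hence $u_j\to0$, a contradiction. ∎

## Appendix 3 Proof of Theorem 2

The case $N=1$ is Lemma 1, so let $N\ge2$. Put $\gamma=m-m^*$. We decrease $\sigma$ finitely many times, each time depending only on $\mathcal P$.

**Step 1: the sign of $\Pi$.** The root $m^*$ is continuous on $\mathcal P$, and $\Pi(r)/(r-m^*)$ extends continuously to $\mathcal P\times[0,1]$. It is positive at $r=m^*$, because $\Pi(0)<0$ and the first root is simple. It is also positive when $\varepsilon=0$, because then $\Pi(r)=2(cr-\delta)(cr^2+\delta)$. By compactness, for small $\sigma$,

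$$\Pi(r)/(r-m^*)\asymp1\quad\text{whenever }\varepsilon|r-m^*|\le\sigma.\tag{22}$$

In particular (22) holds on $I$.

**Step 2: a dichotomy.** Suppose that, with $\rho=\varepsilon w$ or $\rho=\varepsilon v$, we have

$$\lambda_p=-\varepsilon\gamma J(p,t)+O(\varepsilon\rho)\ \text{ on }I,\qquad J\asymp1.\tag{23}$$

We claim that one of the following holds:

- **Fixation:** either $\gamma>0$ for large $t$ and $\pi_1\to1$, or $\gamma<0$ for large $t$ and $\pi_N\to1$.
- **Balance:** $\gamma=O(\rho)$.

Choose $C$ so large that, whenever $|\gamma|\ge C\rho$, the derivative $\lambda_p$ has the sign of $-\gamma$ and modulus $\asymp\varepsilon|\gamma|$ on $I$. At such times (19) shows that $|\gamma|$ decreases at a rate $\asymp\varepsilon v|\gamma|$, while $|\dot\rho|=O(\varepsilon w\cdot\varepsilon v|\gamma|)$. For small $\sigma$, the function $|\gamma|-C\rho$ therefore decreases strictly whenever it is nonnegative. So either balance holds, or $|\gamma|>C\rho$ for all large $t$.

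In the latter case let $\gamma>0$, the other sign being symmetric. For $i>1$,

$$\frac{d}{dt}\ln\frac{u_1}{u_i}\asymp\varepsilon\gamma\,(p_i-p_1).$$

If $\int\gamma\,dt$ were finite, all $\pi_i$ would have positive limits. Then $\rho$, and hence $\gamma$, would be bounded away from zero, a contradiction. So the integral diverges and $\pi_1\to1$.

**Step 3: a rough estimate.** Since $h,k\in I$, Lemma 3 with $r=m^*$ and $\rho=w$ gives $E-E^*=O(\varepsilon w)$. Differentiating (18) and using (17), (14) and (20), we find

$$\lambda_p=\beta_O\tilde x+\beta_I\tilde y+O(\varepsilon^2w)=-c(Y\tilde x+X\tilde y)\gamma+O(\varepsilon^2w).$$

This is (23) with $\rho=\varepsilon w$. Unless fixation occurs, we have $\gamma=O(\varepsilon w)$ and so $\lambda_p=O(\varepsilon^2w)$. Then (19) gives

$$\dot m=O(\varepsilon^2wv),\qquad\dot v=O(\varepsilon^2w^2v).\tag{24}$$

In particular $|\dot v|\le c_0\varepsilon v$ for small $\sigma$.

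**Step 4: a finer estimate.** Assume (24). By (20), Lemma 3 now applies with $r=m$ and $\rho=\varepsilon v$. Since (18) is smooth,

$$\lambda_p=\Lambda_p(p,E(m))+O(\varepsilon^2v).$$

In the environment $E(m)$ we have $\Lambda(\Lambda+L+D)=\chi=(p-m)\chi_p$. Differentiation gives

$$(2\Lambda+L+D)\,\Lambda_p=\chi_p\Big[1-\frac{(p-m)(L+D)_p}{\Lambda+L+D}\Big].$$

Here $2\Lambda+L+D=\sqrt{(L-D)^2+4FG}\asymp1$, and hence also $\Lambda+L+D\asymp1$. Since $(L+D)_p=O(\varepsilon)$, the bracket is $1+O(\varepsilon w)$ on $I$. By (11) and (22), $\chi_p$ equals $-\varepsilon\gamma$ times a factor $\asymp1$. Thus (23) holds with $\rho=\varepsilon v$.

We conclude that either fixation occurs, or

$$\gamma=O(\varepsilon v)\quad\text{and}\quad|\dot v|\le c_0\varepsilon v.\tag{25}$$

**Step 5: conclusion.** Averaging $(p_i-p_1)(p_N-p_i)\ge0$ gives

$$v\le(m-p_1)(p_N-m)\le w\min(m-p_1,\ p_N-m).\tag{26}$$

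If $m^*\le p_1$, then $\gamma\ge m-p_1\ge v/w>0$, which contradicts (25) for small $\sigma$. So fixation occurs, with $\pi_1\to1$. Then $\theta\to cp_1^2$, and Lemma 1 gives convergence. The case $m^*\ge p_N$ is symmetric. This proves (a).

Let $p_1<m^*<p_N$. Fixation is impossible, since it would give $p_1=\lim m\ge m^*$ or $p_N=\lim m\le m^*$. So (25) holds, and $\varepsilon v\le\sigma$. For small $\sigma$, Lemma 4 shows that all intermediate strategies die out. Therefore

$$\pi_1=\frac{p_N-m}{w}+o(1),\qquad\pi_N=\frac{m-p_1}{w}+o(1).$$

By (25) and (26), replacing $m$ by $m^*$ changes each numerator by a factor $1+O(\varepsilon w)$. By (17), the ordinary frequencies differ from the weights $\pi_i$ by factors of the same form. This gives the stated frequencies.

Finally, $u_1$ and $u_N$ are bounded above and away from zero, and $v\asymp(m^*-p_1)(p_N-m^*)$. Integrating (21) gives (15). ∎
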